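# A Short Proof of the Convergence Theorem for SAGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** SAGD, introduced by Bibi, Sailanbayev, Ghanem, Gower and Richtárik, chooses at random between a SAGA step and a minibatch SAGA step. Its convergence theorem was obtained from the general theory of Jacobian sketching, together with separate computations of five constants. We prove the same theorem, with the same Lyapunov function, stepsize and complexity, from one variance identity and one short estimate. The proof uses no sketching theory, eigenvalue computation, counting over minibatches or function values. It also shows that the expected smoothness constant can be removed from the theorem whenever the expected minibatch contains at most half of the data.

## 1 Introduction

Training a supervised model often amounts to minimizing an average of many losses:

$$
\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x). \tag{1}
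$$

Throughout, $n\ge2$, each $f_i$ is convex and $L_i$-smooth, and $f$ is $\mu$-strongly convex with minimizer $x^*$. We write $L_{\max}=\max_iL_i$ and $\bar L=\frac1n\sum_iL_i$.

**Analyses of SAGA-type methods.** SAGA [2] solves (1) at a linear rate by storing a table of past gradients. Its usual analysis, due to Hofmann et al. [3], tracks the distance to $x^*$ together with the error in the table. As in [2], it splits the gradient estimator into a fresh part and a stored part. Fareed and Lodhi [4] give a short recent account for single samples and stepsize $1/(6L_{\max})$. Zhu, Heath and Mitra [5] use a different argument to obtain bounds that hold with high probability.

Bibi et al. [1] proposed SAGD, in which the minibatch size is random. The gain over SAGA that they prove is small, so a proof of their result cannot afford to lose constant factors. They invoke the JacSketch theorem of Gower, Richtárik and Bach [6] and compute its five parameters. Two of these take most of the work:

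- The *expected smoothness constant* $\mathcal L_1$ comes from a smoothness inequality for every minibatch and two rounds of double counting.
- The *sketch residual* $\rho$ comes from the spectrum of a circulant matrix.

The unified theorem of Gorbunov, Hanzely and Richtárik [7] can replace the JacSketch theorem. This is the simplest earlier route to the full result that we know, but it still takes these parameters as input.

Closest to our argument are the two-term moment bounds of Qian, Qu and Richtárik [8], Qian et al. [9, Assumption 3.2 and Lemma 3.3], and Condat and Richtárik [10, Proposition 1]. Such moments are computed from pairwise inclusion probabilities, as in Richtárik and Takáč [11]. We borrow this device. From analyses of monotone problems, such as [12], we borrow the use of an inner product in place of the objective gap.

**Contributions.** We give a direct proof of the main theorem of [1], stated below as Theorem 2. The Lyapunov argument is the standard one. The simplification comes from observing that $\mathcal L_1$ and both branches of $\rho$ are built from the two coefficients of a single variance identity. Once the identity is written down, neither constant needs its own derivation, and no general convergence theorem is needed. Appendix B contains the whole proof, which quotes only two textbook inequalities for gradients.

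The same two coefficients give short proofs of the other two theorems of [1], which are Theorems 1 and 3 below. For Theorem 3 this replaces five lemmas. Finally, changing the last step of the main proof gives a guarantee without $\mathcal L_1$ (Theorem 4).

## 2 Interpolating SAGA and gradient descent

SAGD maintains a table $\mathbf J^k=[J_1^k,\dots,J_n^k]$ of gradient estimates. In its basic form, an iteration evaluates all $n$ gradients with probability $q$, and one random gradient otherwise. This is Algorithm 1 below with $\tau=n$.

The *total complexity* is the expected number of gradients evaluated in enough iterations to guarantee $\mathbb E[\Psi^k]\le\epsilon\Psi^0$, where $\Psi^k$ is the Lyapunov function. As in [1], we ignore the rounding of the iteration count. Let

$$
\kappa=\frac{4\bar L}{\mu},\qquad K=\frac{4L_{\max}}\mu,\qquad \nabla\mathbf F(x^*)=[\nabla f_1(x^*),\dots,\nabla f_n(x^*)].
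$$

**Theorem 1** ([1, Theorem 1]). *Let $\tau=n$ and*

$$
\Psi^k=\|x^k-x^*\|^2+\frac{\alpha}{2L_{\max}(q(n-1)+1)}\|\mathbf J^k-\nabla\mathbf F(x^*)\|_F^2 .
$$

*(a) If $\kappa\le n-1$, the choice*

$$
q=\frac1{(n-1)^2},\qquad \alpha=\frac1{4(1-\frac2n)L_{\max}+\mu(n-1)}
$$

*gives total complexity $\left(n+\frac{n-2}{n-1}K\right)\log\frac1\epsilon$.*

*(b) If $\kappa\ge n-1$, the choice*

$$
q=\frac{\mu}{4n\bar L},\qquad
\alpha=\frac1{4\bar L}\,\frac{(4\bar L+\mu-\frac\mu n)^2}{\mu n(4\bar L+\mu-\frac\mu n)+4L_{\max}(4\bar L-\frac\mu n)}
$$

*gives total complexity $\left(n+K\left(1-\frac1{\kappa+1-1/n}\right)\right)\log\frac1\epsilon$.*

The proof is in Appendix A. Both bounds are below the SAGA bound $(n+K)\log\frac1\epsilon$. The stepsize in (b) is the one derived in the appendix of [1]; the final formula printed there exchanges two signs in the denominator.

## 3 Interpolating SAGA and minibatch SAGA

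Fix $q\in[0,1]$ and $\tau\in\{1,\dots,n\}$. The expected minibatch size and the bias correction are

$$
m=q(\tau-1)+1,\qquad \theta=\frac nm .
$$

> **Algorithm 1 (SAGD [1]).** Start from any $x^0\in\mathbb R^d$ and $\mathbf J^0\in\mathbb R^{d\times n}$. For $k=0,1,\dots$:
>
> 1. Independently of the past, choose the size $\tau$ with probability $q$ and the size $1$ otherwise. Draw a uniformly random set $S\subseteq\{1,\dots,n\}$ of that size.
> 2. Set $x^{k+1}=x^k-\alpha\Big[\frac\theta n\sum_{i\in S}\big(\nabla f_i(x^k)-J_i^k\big)+\frac1n\sum_{i=1}^nJ_i^k\Big]$.
> 3. Set $J_i^{k+1}=\nabla f_i(x^k)$ for $i\in S$, and $J_i^{k+1}=J_i^k$ for $i\notin S$.

We express the constants of the theorem through two nonnegative numbers:

$$
A=\frac1{m^2}\left(1-q+q\,\frac{\tau(n-\tau)}{n-1}\right),\qquad
B=\frac{nq}{m^2}\,\frac{\tau(\tau-1)}{n-1}. \tag{2}
$$

They satisfy $nA+B=n(1-q+q\tau)/m^2=\theta$. Put

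$$
\mathcal L_1=AL_{\max}+B\bar L,\qquad r=A+\max\{B-1,0\},\qquad \rho=nr. \tag{3}
$$

These are exactly the constants of [1]. For $\mathcal L_1$ the formulas agree term by term. For $\rho$, note that

$$
nA=\theta^2\left(\frac{1-q}n+q\,\frac\tau n\,\frac{n-\tau}{n-1}\right),\qquad B=\theta^2q\,\frac\tau n\,\frac{\tau-1}{n-1},
$$

so the two branches in [1] are the cases $B\le1$ and $B\ge1$.

**Theorem 2** (Convergence of SAGD, [1, Theorem 2]). *Let*

$$
\Psi^k=\|x^k-x^*\|^2+\frac{\theta\alpha}{2nL_{\max}}\|\mathbf J^k-\nabla\mathbf F(x^*)\|_F^2,
$$

*and suppose that*

$$
0<\alpha\le\min\left\{\frac1{4\mathcal L_1},\ \frac n{4L_{\max}\rho+\mu\theta n}\right\}. \tag{4}
$$

*Then the iterates of Algorithm 1 satisfy*

$$
\mathbb E[\Psi^{k+1}\mid x^k,\mathbf J^k]\le(1-\alpha\mu)\Psi^k. \tag{5}
$$

*For the largest stepsize in (4), the total complexity is*

$$
\Omega^{q,\tau}=(q(\tau-1)+1)\max\left\{\frac{4\mathcal L_1}\mu,\ \theta+\frac{4\rho L_{\max}}{\mu n}\right\}\log\frac1\epsilon. \tag{6}
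$$

The proof is in Appendix B.

Convexity of the $f_i$ is assumed in the proof in [1], although the statement there omits it. It cannot be dropped. Take $n=2$, $f_1(x)=3x^2$, $f_2(x)=-2x^2$, $q=0$, $x^0=1$ and $\mathbf J^0=0$. Then $\mu=1$, $L_{\max}=6$, and the largest stepsize is $\alpha=1/26$. Formula (6) would give $\mathbb E[\Psi^1]\le e^{-\alpha}\Psi^0$, whereas $\Psi^0=1$ and $\mathbb E[\Psi^1]=1+\frac76\alpha$.

## 4 Analysis of the parameters

We first consider the best choice of $q$, under the simplification $L_i=L_{\max}$ made in [1]. The next theorem recovers [1, Theorem 3] and adds a lower bound on (6).

**Theorem 3.** *Let $L_i=L_{\max}$ for all $i$, and fix $\tau\ge2$. Define*

$$
q_{i1}=\frac{n-1}{(\tau-1)(\tau K+1-n)},\qquad q_{i2}=\frac{n-K}{K(\tau-1)},
$$

$$
q_\pm=\frac{n\tau-2(n-1)\pm\sqrt{n\tau(n\tau-4(n-1))}}{2(n-1)(\tau-1)}.
$$

*Every minimizer of $\Omega^{q,\tau}$ over $q\in[0,1]$ belongs to $\{1,q_-,q_{i1},q_{i2}\}$, where candidates that are not real numbers in $[0,1]$ are discarded. Moreover, $\Omega^{q,\tau}\ge(n+K-1)\log\frac1\epsilon$ for every $q$.*

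Next we show that the first restriction in (4) can be replaced by the usual stepsize restriction for gradient descent. Let $L_f\le\bar L$ be the smoothness constant of $f$.

**Theorem 4.** *Inequality (5) also holds whenever*

$$
0<\alpha\le\min\left\{\frac1{L_f},\ \frac n{4L_{\max}\rho+\mu n\max\{\theta,2\}}\right\}. \tag{7}
$$

The proofs are in Appendices C and D.

**Discussion.** Lemma 1 in Appendix B, applied to $n$ equal vectors, gives $A+B\ge1$. Hence $\mathcal L_1\ge\bar L\ge L_f$. If $m\le n/2$, the second restrictions in (4) and (7) coincide, so Theorem 4 replaces $4\mathcal L_1$ in (6) by the smaller constant $L_f$. For example, minibatch SAGA ($q=1$) with $\tau\le n/2$ has total complexity

$$
\max\left\{\frac{\tau L_f}\mu,\ n+K\,\frac{n-\tau}{n-1}\right\}\log\frac1\epsilon .
$$

This is at most the SAGA bound as long as $\tau L_f\le n\mu+4L_{\max}$. To reach the same conclusion from (6), one needs $4\tau\mathcal L_1\le n\mu+4L_{\max}$.

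Related stepsize rules for a fixed minibatch size appear in [13], based on sharper estimates of expected smoothness. Those of [10] use a different Lyapunov weight and also reach the gradient descent stepsize at full batch.

## 5 Conclusion

The convergence theorem for SAGD depends on the sampling only through the probabilities of drawing one given index and two given indices. The resulting variance identity supplies both of its main constants and reduces the proof to a one-step estimate. The same estimate shows that expected smoothness is unnecessary when the expected minibatch size is at most $n/2$.

## Appendix A: Proof of Theorem 1

We specialize Theorem 2. For $\tau=n$, formula (2) gives

$$
A=\frac{1-q}{m^2},\qquad B=\frac{qn^2}{m^2},\qquad 1-B=\frac{(1-q)(1-q(n-1)^2)}{m^2}.
$$

Both choices of $q$ satisfy $q\le1/(n-1)^2$, so $B\le1$ and $r=A$.

Both also satisfy $\kappa qn\le m$. In (a) we have $\kappa qn\le n/(n-1)=m$, and in (b) we have $\kappa qn=1$. This inequality says that $4B\bar L\le\mu\theta$, so the second term attains the minimum in (4). Therefore

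$$
\alpha=\frac{m^2}{\mu nm+4L_{\max}(1-q)},\qquad \Omega^{q,n}=\left(n+K\,\frac{1-q}m\right)\log\frac1\epsilon .
$$

For (a), substitute $m=\frac n{n-1}$ and $1-q=\frac{n(n-2)}{(n-1)^2}$. For (b), substitute $m=\frac{\kappa+1-1/n}\kappa$ and $1-q=\frac{\kappa-1/n}\kappa$. ∎

## Appendix B: Proof of Theorem 2

We use two standard inequalities [14, Theorems 2.1.5 and 2.1.9]:

- If $h$ is convex and $L$-smooth, then $\|\nabla h(x)-\nabla h(y)\|^2\le L\langle\nabla h(x)-\nabla h(y),x-y\rangle$.
- If $h$ is differentiable and $\mu$-strongly convex, then $\mu\|x-y\|^2\le\langle\nabla h(x)-\nabla h(y),x-y\rangle$.

**The variance identity.** For vectors $v=(v_1,\dots,v_n)$, write

$$
\bar v=\frac1n\sum_{i=1}^nv_i,\qquad \hat v=\frac\theta n\sum_{i\in S}v_i,\qquad M(v)=\frac1n\sum_{i=1}^n\|v_i\|^2,\qquad V(v)=\mathbb E\|\hat v-\bar v\|^2 .
$$

**Lemma 1.** *We have $\mathbb E[\hat v]=\bar v$ and*

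$$
V(v)=A\,M(v)+(B-1)\|\bar v\|^2\le r\,M(v). \tag{8}
$$

*Proof.* A given index lies in $S$ with probability $m/n=1/\theta$, so $\mathbb E[\hat v]=\bar v$. Two given distinct indices both lie in $S$ with probability $q\frac{\tau(\tau-1)}{n(n-1)}=B/\theta^2$. Since $\theta=nA+B$,

$$
\mathbb E\|\hat v\|^2=\frac1{n^2}\Big(\theta\sum_i\|v_i\|^2+B\sum_{i\ne j}\langle v_i,v_j\rangle\Big)=A\,M(v)+B\|\bar v\|^2 .
$$

Subtracting $\|\bar v\|^2$ gives the identity. The inequality follows from $0\le\|\bar v\|^2\le M(v)$. ∎

**The one-step estimate.** Condition on $(x^k,\mathbf J^k)$, and put

$$
z=x^k-x^*,\qquad a_i=\nabla f_i(x^k)-\nabla f_i(x^*),\qquad b_i=J_i^k-\nabla f_i(x^*),\qquad D=\langle\bar a,z\rangle .
$$

Thus $\bar a=\nabla f(x^k)$ and $\Psi^k=\|z\|^2+\frac{\theta\alpha}{2L_{\max}}M(b)$. Apply the first standard inequality to each $f_i$ and average, and apply both inequalities to the $\bar L$-smooth function $f$. This gives

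$$
M(a)\le L_{\max}D,\qquad \|\bar a\|^2\le\bar LD,\qquad \mu\|z\|^2\le D. \tag{9}
$$

The search direction is $\bar a+(\hat v-\bar v)$ with $v=a-b$, and the table update replaces each $b_i$ by $a_i$ with probability $1/\theta$. Hence

$$
\mathbb E[\Psi^{k+1}]=\|z-\alpha\bar a\|^2+\alpha^2V(a-b)+\frac\alpha{2L_{\max}}\big(M(a)+(\theta-1)M(b)\big).
$$

Since $V$ is a nonnegative quadratic form, (8) gives

$$
V(a-b)\le2V(a)+2V(b)\le 2V(a)+2rM(b).
$$

After this substitution, the coefficient of $M(b)$ is

$$
\frac\alpha{2L_{\max}}\,(4\alpha rL_{\max}+\theta-1)\le(1-\alpha\mu)\,\frac{\theta\alpha}{2L_{\max}},
$$

where the inequality is exactly the second restriction in (4). Expanding $\|z-\alpha\bar a\|^2$ and using $M(a)\le L_{\max}D$, we obtain

$$
\mathbb E[\Psi^{k+1}]-(1-\alpha\mu)\Psi^k\le\alpha\Big[\mu\|z\|^2-\tfrac32D+\alpha\big(\|\bar a\|^2+2V(a)\big)\Big]. \tag{10}
$$

By (8) and (9),

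$$
\|\bar a\|^2+2V(a)\le2\big(A\,M(a)+B\|\bar a\|^2\big)\le2\mathcal L_1D .
$$

So the bracket in (10) is at most $(2\alpha\mathcal L_1-\frac12)D$, which is nonpositive by the first restriction in (4). This proves (5).

**The total complexity.** Since $\alpha\mu\le1/\theta\le1$, iterating (5) gives $\mathbb E[\Psi^k]\le e^{-\alpha\mu k}\Psi^0$. Thus $\frac1{\alpha\mu}\log\frac1\epsilon$ iterations suffice, and each evaluates $m$ gradients in expectation. For the largest $\alpha$ in (4), the product is (6). ∎

## Appendix C: Proof of Theorem 3

As $q$ runs over $[0,1]$, the mean $m$ increases affinely from $1$ to $\tau$. Put

$$
t=1+\frac{q\tau(\tau-1)}m=\tau+1-\frac\tau m .
$$

By (2) and $nA+B=\theta$, we have $mB=\frac{n(t-1)}{n-1}$, $mA=\frac{n-t}{n-1}$ and $m(A+B)=t$. Hence $\Omega^{q,\tau}=\max\{h_1,h_2,h_3\}\log\frac1\epsilon$, where

$$
h_1=Kt,\qquad h_2=n+K\,\frac{n-t}{n-1},\qquad h_3=n+K(t-m).
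$$

The lower bound follows from $\frac1nh_1+\frac{n-1}nh_2=n+K-1$.

As functions of $q$, $h_1$ is strictly increasing, $h_2$ is strictly decreasing, and $h_3$ is strictly concave. At $q=0$ only $h_2$ attains the maximum, so $q=0$ is not a minimizer. None of the three functions has an interior local minimum. At a minimizer $q\in(0,1)$, at least two of them must therefore attain the maximum.

The equation $h_1=h_2$ gives $t=1+\frac{n-1}K$, that is, $q=q_{i1}$. The equation $h_1=h_3$ gives $m=n/K$, that is, $q=q_{i2}$.

The remaining case is $h_2=h_3>h_1$. The difference $h_2-h_3=Km(1-B)$ has the sign of

$$
(1+q(\tau-1))^2-\frac{nq\tau(\tau-1)}{n-1},
$$

a convex quadratic in $q$ with roots $q_\pm$. So $q\in\{q_-,q_+\}$. If $q=q_+$, then just to its right the maximum equals the decreasing function $h_2$, which contradicts minimality. Hence $q=q_-$. ∎

## Appendix D: Proof of Theorem 4

Inequality (10) used only the second restriction in (4), which (7) implies. It remains to bound its bracket.

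A $\mu$-strongly convex, $L$-smooth function $h$ satisfies [14, Theorem 2.1.12]

$$
\mu L\|x-y\|^2+\|\nabla h(x)-\nabla h(y)\|^2\le(\mu+L)\langle\nabla h(x)-\nabla h(y),x-y\rangle .
$$

Taking $h=f$ and $L=1/\alpha\ge L_f$ gives

$$
\mu\|z\|^2+\alpha\|\bar a\|^2\le(1+\alpha\mu)D.
$$

By (8), (9) and (7),

$$
2\alpha V(a)\le2\alpha rL_{\max}D\le\left(\tfrac12-\alpha\mu\right)D .
$$

The two right-hand sides sum to $\frac32D$, so the bracket in (10) is nonpositive. ∎
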